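# MODE: The Lattice Frontier of Shift-Robust Class Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear eraser keeps classes deleted when an attacker adds a vector to the features, but it damages the retained task. A gated eraser avoids most of the damage, but a shift can switch the gate off. We determine what any eraser can achieve against such shifts. For arbitrary class distributions, robust deletion amounts to periodicity under a closed subgroup modulo which the forget classes coincide. For Gaussian classes with shared covariance, this subgroup need only contain the *integer* combinations of the mean differences. Reducing features modulo this lattice, which we call **Mod**ular **E**rasure (MODE), deletes exactly and can leave almost every retain input untouched. For random classes in dimension $d$, up to $d+1$ classes can be deleted at exponentially small retain cost, while deleting $d+2$ forces a constant output. For $K\ge d+2$ classes we find the sharp exponent of the unavoidable leakage: the retain cost jumps from negligible to total at leakage $d^{-(1+o(1))\tau}$, where $\tau=1+\frac{d}{2(K-d-1)}$. Finally, under learning with errors, there are instances where robust deletion is nearly free but every efficient robust eraser also erases the retain classes.

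## 1 Introduction

Representation-level class unlearning edits the features of a trained model so that no probe can recover the forget classes. Cai et al. (2026a) showed that every linear map doing so pays an *entanglement frontier*, the retain-readout energy along the span of the forget-mean differences. Their method, SCOPE, gets below this floor by projecting only the inputs that the frozen head reads as forgotten.

The gate gives up something that the projection provided. A deleting projection still deletes after the same vector is added to every input, whether that vector is a steering direction or a channel offset. SCOPE does not. Suppose a retain row of the head scores some direction $v$ above all forget rows. Along $z+tv$ the gate decays exponentially in $t$, so the output minus $tv$ converges to the unedited feature $z$. *Is the frontier the price of deletion that survives a shift?*

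It is not. Take two forget classes on a line, with means $0$ and $a$ and unit variance. A deleting linear map must be zero. Reduction modulo $a$ also merges the classes, under every shift. If it maps into the interval of length $a$ centred on a retain mean, it alters only a Gaussian tail of that retain class. We show that this is essentially the only way to escape, and we find how far it goes.

Our results are the following.

- We characterize all robustly deleting erasers, for arbitrary class distributions, and give their optimal retain cost (Theorem 1).
- We construct a closed-form eraser that deletes exactly and, in the Gaussian model with the Bayes head, needs no retain data (Proposition 1).
- We prove that random classes have a robust deletion capacity of exactly $d+1$, and we determine the leakage exponent for every polynomial number of classes beyond it (Theorem 2).
- We show that efficient erasers cannot always reach the optimum, assuming learning with errors (Theorem 3).

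## 2 Related Work

Linear erasure is well understood (Belrose et al. 2023; Cai et al. 2026a). Nonlinear erasure has been studied for fixed input distributions, through information bounds (Basu Roy Chowdhury et al. 2025), optimal transport (Divol and Gaucher 2024), and gated transport onto retain classes (Cai, Kim, and Joo 2026b). Activation steering recovers unlearned content in practice (Seyitoğlu et al. 2024). Sharma and Khattar (2026) bypass linear erasure with an upstream edit that depends on the input, which our attacker cannot make. Wang et al. (2026) bound the collateral damage of robust diffusion unlearning under regularity assumptions. To our knowledge, the frontier over all shift-robust erasers and its capacity law are new.

Several tools are borrowed. Modulo-lattice operations are standard in coding and wiretap secrecy (Erez and Zamir 2004; Ling et al. 2014), and our rounding step is Babai's (1986). Theorem 1 is similar in spirit to the reduction of turnstile streaming algorithms to quotients by a lattice (Li, Nguyen, and Woodruff 2014). Lemma 2 adapts Gaussian smoothing (Micciancio and Regev 2007) and discrete Gaussian leftover hashing (Agrawal et al. 2013; Aggarwal and Regev 2013). The latter works treat integer matrices with at least order $d\log d$ columns. We need real matrices with as few as $d+1$ columns, and a sharp exponent. Degwekar, Nakkiran, and Vaikuntanathan (2019) use learning with errors to obstruct robust classification.

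## 3 Theoretical Analysis

Let $z\in\mathbb R^d$ be the feature and $W$ the matrix of retain rows of the head. The $K\ge2$ forget classes have laws $P_1,\dots,P_K$. The retain law $\mathcal D_R$ has a density and a finite second moment. An *eraser* is any Markov kernel $T$ on $\mathbb R^d$. On input $x$ it returns $y\sim T_x$, with fresh randomness at each call, and $TP$ denotes its output law on inputs drawn from $P$.

**Retain cost.** Following Cai et al. (2026a), for $z\sim\mathcal D_R$ and $y\sim T_z$ set
$$\mathrm{RC}(T)=\mathbb E\|W(z-y)\|^2,\qquad V=\mathbb E\|W(z-\mathbb Ez)\|^2 .$$
Thus $V$ is the cost of the best constant eraser, which discards the representation.

**Assumption 1 (Gaussian classes).** With $N_\theta=\mathcal N(\theta,\Sigma)$ and $\Sigma\succ0$, we have $P_c=N_{\mu_c}$ and $\mathcal D_R=\frac1m\sum_{r=1}^mN_{\nu_r}$.

**Deletion criterion.** By the Cramér–Wold theorem, all linear probes are at chance on the forget classes exactly when the laws $TP_c$ coincide. We require this to persist under shifts.

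**Definition 1 (Robust deletion).** A feature $z\sim P_c$ is hidden from an attacker. The attacker chooses finitely many shifts $s_i$, adaptively and possibly at random, and sees $y_i\sim T_{z+s_i}$. The eraser *deletes robustly* if, for every attacker, the law of the transcript $(s_i,y_i)_i$ does not depend on $c$.

**Definition 2 (Leakage).** Under Assumption 1, the one-query leakage of $T$ is
$$\varepsilon(T)=\sup_{s}\max_{c,c'}\mathrm{TV}(TN_{s+\mu_c},TN_{s+\mu_{c'}}).$$

**The lattice frontier.** A closed subgroup $G\subseteq\mathbb R^d$ is *admissible* if all $P_c$ have the same image in $\mathbb R^d/G$. An eraser is *$G$-periodic* if $T_{x+g}=T_x$ for all $x$ and all $g\in G$. Put
$$\Phi(G)=\mathbb E\big\|Wz-\mathbb E[Wz\mid z+G]\big\|^2,\qquad z\sim\mathcal D_R .$$
Under Assumption 1, let $\Lambda$ be the closure of the group generated by the differences $\mu_c-\mu_{c'}$, and let $\mathcal U$ be their real span.

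**Theorem 1 (Lattice frontier).**

(a) *For arbitrary $P_1,\dots,P_K$, every robustly deleting eraser agrees Lebesgue-almost everywhere with a $G$-periodic eraser for some admissible $G$. Every such periodic eraser deletes robustly. The infimal retain cost is $\inf_G\Phi(G)$ over admissible $G$.*

(b) *Under Assumption 1, the minimal cost is $\Phi(\Lambda)$, attained by $z\mapsto\mathbb E[z\mid z+\Lambda]$. The minimum is unchanged if deletion is required only for each single fixed shift in some nonempty open set.*

(c) *Under Assumption 1, suppose the attacker may also multiply $z$ by any factor in $[t_0,1]$, where $0<t_0<1$. Then the minimum is $\Phi(\mathcal U)$. For $\Sigma=I$ it is at least $\|WP_{\mathcal U}\|_F^2$, where $P_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$.*

A closed subgroup is the direct sum of a subspace and a lattice. A robust eraser therefore projects off a subspace, reduces modulo a lattice, and post-processes the result. A gate can help only in the last step. Deleting linear maps are $\mathcal U$-periodic, so
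$$\Phi(\Lambda)\le\Phi(\mathcal U)\le\text{the entanglement frontier}.$$
Part (c) shows that rescaling brings back the within-class part of that frontier for every eraser. All proofs are in the appendix.

## 4 Modular Erasure

Assume Assumption 1, and choose coordinates with $\Sigma=I$. Write $\Delta(z)=\min_r\|z-\nu_r\|$ and
$$b(\lambda)=\frac1m\sum_{r,r'}\exp\big(-\|\lambda+\nu_{r'}-\nu_r\|^2/8\big).$$

**Choosing a representative.** When $\Lambda$ is discrete, the *nearest-representative eraser* returns the point of $z+\Lambda$ that minimizes $\Delta$, with ties broken lexicographically. Finding it is a closest-vector problem. Algorithm 1 rounds instead.

> **Algorithm 1: MODE**
>
> **Input:** $z$; the retain means $\nu_r$; $B=[\mu_2-\mu_1,\dots,\mu_K-\mu_1]$ of full column rank.
>
> 1. For each $r$, set $y_r=z-B\,\lfloor B^+(z-\nu_r)+\tfrac12\mathbf 1\rfloor$.
> 2. Return the first $y_r$ that minimizes $\|y_r-\nu_r\|$.

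**Proposition 1 (Exact escape).** *Both erasers delete robustly. The nearest-representative eraser changes a retain input with probability at most $\sum_{\lambda\in\Lambda\setminus0}b(\lambda)$. For Algorithm 1 this bound increases by at most $2Ke^{-\sigma_{\min}(B)^2/8}$.*

**Source-free construction.** In the original coordinates, the rows of the Bayes head satisfy $\nu_r=\mu_1+\Sigma(w_r-w_1)$, where $w_1$ is the row of forget class 1. So the forget moments and the head determine every input to the algorithm. Errors in $\nu_r$ or $\Sigma$ affect only the retain cost.

If the lattice is built from estimates $\hat\mu_c$, the coset of $z$ is a function of $z-\hat\mu_c$ that does not depend on $c$. The transcripts of two classes are then within total variation
$$\|(\hat\mu_c-\mu_c)-(\hat\mu_{c'}-\mu_{c'})\|/\sqrt{2\pi},$$
however many queries are made.

**Hiding inside a retain class.** Neither Theorem 1 nor Proposition 1 needs the forget and retain classes to be disjoint. Adding one retain class to the forget set makes every forget class indistinguishable from it. This also covers the deletion of a single class.

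## 5 Random and Hard Instances

### 5.1 Setup

Fix $\beta>0$ and $\kappa>1$. Let $\Sigma=I$ and $K+m\le d^\kappa$, and draw all class means independently from $\mathcal N(0,\beta I)$. This is the isotropic two-covariance model of face and speaker embeddings. The head $W$ is arbitrary and may depend on the means.

### 5.2 The Capacity Is $d+1$ Classes

**Theorem 2 (Capacity and leakage law).** *Fix $\eta\in(0,1)$. There is $c_0=c_0(\beta,\kappa,\eta)>0$ such that the following hold with probability tending to one as $d\to\infty$.*

(a) *If $K\le d+1$, some robustly deleting eraser has $\mathrm{RC}\le e^{-c_0d}V$. If $K\le d/2$, Algorithm 1 is such an eraser.*

(b) *If $K\ge d+2$, every eraser with zero leakage is almost everywhere independent of its input, so $\mathrm{RC}\ge V$.*

(c) *If $K\ge d+2$, put*
$$\tau=1+\frac{d}{2(K-d-1)} .$$
*Some eraser with $\varepsilon(T)\le d^{-(1-\eta)\tau}$ has $\mathrm{RC}\le e^{-c_0d}V$. Every eraser with $\varepsilon(T)\le d^{-(1+\eta)\tau}$ has $\mathrm{RC}\ge(1-o(1))V$, and no probe on its outputs identifies the retain class with probability above $1/m+o(1)$.*

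At $K=d+1$ we have $\mathcal U=\mathbb R^d$. Every deleting linear map then loses everything, while the lattice eraser loses almost nothing. Beyond this point, part (c) gives the following thresholds.

| Forget classes $K$ | Least leakage of a useful eraser |
|---|---|
| at most $d+1$ | $0$ |
| $d+2$ | $d^{-(1/2+o(1))d}$ |
| $\alpha d$, with $\alpha>1$ fixed | $d^{-1-\frac1{2(\alpha-1)}+o(1)}$ |
| $K/d\to\infty$ | $d^{-1+o(1)}$ |

The exponent has a simple source. Let $j=K-d-1$. There are roughly $H^{d+j}$ integer combinations of the mean differences with coefficients of size $H$. They spread over roughly $(H\sqrt d)^d$ cells of noise size, so they fill space once $H^j\approx d^{d/2}$. Each takes about $dH=d^\tau$ steps to reach, and each step changes the output law by at most $\varepsilon(T)$.

### 5.3 Efficient Erasers Cannot Always Escape

Let $k$ be a security parameter, $d=3k$, and $q\in[k^3,2k^3]$ a prime. Take $A\in\mathbb Z_q^{d\times k}$ and $s\in\mathbb Z_q^k$ uniform, and $e\sim\mathcal N(0,k^2I)$. The decisional learning-with-errors (LWE) assumption (Regev 2009) says that no polynomial-time algorithm distinguishes $(A,\,As+e\bmod q)$ from $(A,\,\text{uniform on }[0,q)^d)$ with non-negligible advantage.

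Represent residues by $0,\dots,q-1$. Form an instance with $\Sigma=k^2I$ whose forget means are $0$, the columns of $A$, and $q$ times each standard basis vector. Its two retain means are independent and uniform in $\{0,\dots,q-1\}^d$.

**Theorem 3 (Computational frontier).** *Except with negligible probability over the instance, some robustly deleting eraser changes a retain input with probability $e^{-\Omega(k)}$. Now assume LWE, and let $T$ be a polynomial-time eraser that receives all class means and has negligible expected leakage. Then no polynomial-time probe predicts the retain class from its output with non-negligible advantage.*

## 6 Conclusion

Deletion that survives feature shifts is reduction modulo a subgroup. For random Gaussian classes it is nearly free up to $d+1$ classes, and beyond that its leakage follows a sharp law.

These results are theoretical, and we report no experiments. The constructions rely on a within-class law shared by the forget classes, and they do not withstand rescaling. The attacker is assumed able to add vectors in feature space, and the converse in Theorem 2(c) uses large shifts. We do not know whether efficient erasers attain the capacity and leakage thresholds on random instances.

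## Appendix

### A Proof of Theorem 1

**Periods.** Let $G_T=\{g:T_{x+g}=T_x\text{ for a.e. }x\}$, a subgroup of $\mathbb R^d$. Fix a countable convergence-determining family of bounded continuous functions $f_i$, and put $F_i(x)=\int f_i\,dT_x$. Translation acts continuously on $L^1_{\rm loc}$, so $G_T$ is closed.

Average $T$ over the ball of radius $1/\ell$ about $x$. Let $\tilde T_x$ be the weak limit as $\ell\to\infty$, or the point mass at $0$ if there is no limit. The averages are exactly $G_T$-periodic, hence so is $\tilde T$. Lebesgue differentiation of the $F_i$ gives $\tilde T=T$ almost everywhere. Since $\mathcal D_R$ has a density, the two have equal cost.

The output of a $G$-periodic eraser is independent of $z$ given $z+G$. Its cost is therefore at least $\Phi(G)$, with equality for the conditional mean. If $G$ is admissible, the eraser deletes robustly, because any transcript depends on $z$ only through $z+G$.

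**(a)** It remains to show that $G_T$ is admissible when $T$ deletes robustly. Attack with independent standard Gaussian shifts. Given $z$, the pairs $(s_i,y_i)$ are i.i.d. with some law $J_z$. We have $J_z=J_{z'}$ exactly when $T_{z+s}=T_{z'+s}$ for almost every $s$, that is, when $z-z'\in G_T$.

For bounded continuous $h$, with $\varphi$ the standard Gaussian density,
$$\int h\,dJ_z=\iint h(x-z,y)\,T_x(dy)\,\varphi(x-z)\,dx$$
is continuous in $z$. Hence $z+G_T\mapsto J_z$ is a continuous injection on a $\sigma$-compact space, and its inverse is Borel.

The empirical law of the pairs converges almost surely to $J_z$. So the coset is almost surely a fixed measurable function of the infinite transcript. The law of that transcript is determined by its finite initial segments, and so does not depend on $c$. Thus $G_T$ is admissible.

**(b)** The group $\Lambda$ is admissible, since $P_c$ is the translate of $P_1$ by $\mu_c-\mu_1$. Conversely, suppose $TN_{s+\mu_c}=TN_{s+\mu_{c'}}$ for all $s$ in an open set. The bounded function $F_i(\cdot+\mu_c)-F_i(\cdot+\mu_{c'})$ then has mean zero under $N_s$ for those $s$.

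A Gaussian location family indexed by an open set is complete (Lehmann and Romano 2005, Theorem 4.3.1), so this function vanishes almost everywhere. Hence $\Lambda\subseteq G_T$, and $\mathrm{RC}(T)\ge\Phi(\Lambda)$.

**(c)** Apply the same argument to $tz+s\sim\mathcal N(t\mu_c+s,t^2\Sigma)$. It gives $t(\mu_c-\mu_{c'})\in G_T$ for all $t\in[t_0,1]$, so $\mathcal U\subseteq G_T$. Conversely, $\mathcal U$-periodic erasers withstand these attacks, because $tz+s+\mathcal U$ is a function of $z+\mathcal U$.

Finally, let $\Sigma=I$. Revealing the retain label can only reduce $\Phi(\mathcal U)$. It leaves exactly the noise component in $\mathcal U$ unknown, at cost $\|WP_{\mathcal U}\|_F^2$. ∎

### B Proof of Proposition 1

Both maps are $\Lambda$-periodic, since the floor function commutes with integer translation. Write a retain input as $z=\nu_r+\xi$. The Gaussian tail bound gives $\Pr[\|\xi-v\|\le\|\xi\|]\le e^{-\|v\|^2/8}$ for every $v$. A union bound over $r'$ yields
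$$\Pr\big[\Delta(z-\lambda)\le\|\xi\|\big]\le b(\lambda).\tag{1}$$
Since $\Delta(z)\le\|\xi\|$, summing (1) over $\lambda\ne0$ proves the first bound.

In Algorithm 1, each coordinate of $B^+\xi$ has standard deviation at most $1/\sigma_{\min}(B)$. So $y_r=z$ except with probability $2Ke^{-\sigma_{\min}(B)^2/8}$. When $y_r=z$, the output $y$ satisfies $\Delta(y)\le\|\xi\|$, and (1) applies again. ∎

### C Proof of Theorem 2

Constants depend only on $\beta,\kappa,\eta$, and $c_0$ may decrease from line to line. "Whp" means with probability tending to one.

Put $n=K-1$ and $j=n-d$, and let
$$\mathcal E=\Big\{x\in\mathbb R^K:\sum_cx_c=0\Big\},\qquad\mathcal A=\mathcal E\cap\mathbb Z^K .$$
Define $M:\mathcal E\to\mathbb R^d$ by $Mx=\sum_c x_c\mu_c$. In an orthonormal basis of $\mathcal E$, its entries are i.i.d. $\mathcal N(0,\beta)$. Each $x\in\mathcal A$ is a sum of $\|x\|_1/2$ differences of standard basis vectors.

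Whp all means have norm $O(\sqrt d)$. We use that the singular values of a $p\times p'$ standard Gaussian matrix, $p\ge p'$, lie within $\sqrt{p'}+t$ of $\sqrt p$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). We also use
$$\#\{a\in\mathbb Z^n:\|a\|_1\le t\}\le(3n)^t\ \ \text{for all }t,\qquad \#\{a\in\mathbb Z^n:\|a\|_1\le t\}\le(11t/n)^n\ \ \text{for }t\ge n.\tag{2}$$
The first bound counts lazy lattice walks. The second follows from $2^n\binom{n+\lfloor t\rfloor}{n}\le(4et/n)^n$.

#### C.1 Constructions

**Lemma 1.** *Let $t_*=d^7$ if $n\le d$, and $t_*=8d^{(1-\eta)\tau}$ if $n>d$. Whp,*
$$\sum b(Mx)\le e^{-c_0d},$$
*where the sum is over nonzero $x\in\mathcal A$ whose first $n$ coordinates $a$ satisfy $\|a\|_1\le t_*$.*

*Proof.* The vector $Mx+\nu_{r'}-\nu_r$ is a centred isotropic Gaussian with variance at least $\beta\|a\|^2$ per coordinate. So
$$\mathbb E\,b(Mx)\le m(1+\beta\|a\|^2/4)^{-d/2}.$$
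By Markov's inequality, it suffices to bound the sum of $(1+\beta\|a\|^2/4)^{-d/2}$ by $e^{-c_0d}$. Padding $a$ with zeros reduces $n<d$ to $n=d$.

If $n>d$, then either $\tau\le1+\eta/2$, which gives $t_*\le8d^{1-\eta/2}$, or $j<d/\eta$. So in all cases
$$t_*=O(d^{1-\eta/2})\quad\text{or}\quad n=O(d).\tag{3}$$
Split the sum into $O(d\log d)$ shells $t/2<\|a\|_1\le t$, with $t=1,2,4,\dots$ and $t\le2t_*$. On a shell, $\|a\|^2\ge\max\{t/2,\,t^2/(4n)\}$.

- If $t\le\sqrt d$, the shell contributes at most $(3n)^{\sqrt d}(1+\beta/4)^{-d/2}\le e^{-c_0d}$.
- If $\sqrt d<t\le n$, it has $e^{O(d)}$ points by (2) and (3). Each contributes at most $e^{O(d)}d^{-d/4}$.
- If $t>n$, then (3) forces $n=O(d)$. The shell contributes at most
$$(11t/n)^n\big(\beta t^2/(16n)\big)^{-d/2}\le e^{O(d)}(t/d)^jd^{-d/2}.$$
For $j=0$ this is $e^{O(d)}d^{-d/2}$. For $j\ge1$ we have $t/d\le16d^{(1-\eta)d/(2j)}$, so it is at most $e^{O(d)}d^{-\eta d/2}$. ∎

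**From edit probability to cost.** Each eraser below changes a retain input $z=\nu_r+\xi$ with probability at most $e^{-c_0d}$. Each also returns a point $y$ with $\|z-y\|\le2\|\xi\|+d^{O(1)}$. Since $V\ge\|W\|_F^2$, Cauchy–Schwarz gives $\mathrm{RC}\le e^{-c_0d}V$ after decreasing $c_0$.

**Part (a).** For $n\le d$, the map $M$ is almost surely injective, so $\Lambda=M\mathcal A$ is discrete. The distance from each column of $M$ to the span of the others stochastically dominates $\sqrt\beta\,|\mathcal N(0,1)|$. Whp all these distances exceed $d^{-5/2}$, which gives $\sigma_{\min}(M)\ge d^{-3}$.

If $\|a\|_1>d^7$, then $\|a\|>d^{13/2}$ and $\|Mx+\nu_{r'}-\nu_r\|\ge\|a\|/(2d^3)$. The terms omitted from Lemma 1 thus sum to at most
$$m\,e^{-d^7/64}\Big(\sum_{i\in\mathbb Z}e^{-i^2/(64d^6)}\Big)^d\le m\,e^{-d^7/64}(16d^3)^d .$$
Proposition 1 now bounds the edit probability of the nearest-representative eraser, whose output has $\Delta(y)\le\|\xi\|$.

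For $K\le d/2$, whp $\sigma_{\min}(B)\ge\sigma_{\min}(M)\ge c_0\sqrt d$, so Proposition 1 also covers Algorithm 1. Its output satisfies $\Delta(y)\le\|y_r-\nu_r\|\le\|\xi\|+\sqrt K\|B\|/2$, which gives the required displacement bound.

**Part (c), construction.** Let $L=\lceil d^{(1-\eta)\tau}\rceil$ and
$$\rho(z,z')=\min\{\|x\|_1/2:x\in\mathcal A,\ z-z'=Mx\},$$
with $\rho=\infty$ if there is no such $x$. Call $z$ *good* if $\Delta(z)<\Delta(z')$ whenever $0<\rho(z,z')\le2L$. Distinct good points are more than $2L$ apart. So each $z$ has at most one good point $z^*$ with $\rho(z,z^*)<L$.

The eraser returns $z^*$ with probability $1-\rho(z,z^*)/L$, and otherwise returns $0$. If there is no $z^*$, it returns $0$.

Suppose $\rho(z,z')=1$. If both points have a nearby good point, it is the same one, and its two probabilities differ by at most $1/L$. If only one does, its probability is $1/L$. Hence $\mathrm{TV}(T_z,T_{z'})\le1/L$. Coupling the noise of two forget classes gives $\varepsilon(T)\le1/L$.

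Good inputs are unchanged. By (1), Lemma 1 and $4L\le t_*$, a retain input fails to be good with probability at most $e^{-c_0d}$. The output is either $0$ or a point with $\Delta(z^*)\le\Delta(z)\le\|\xi\|$, so the displacement bound holds.

#### C.2 Converses

**Part (b).** Almost surely, $d$ of the differences $\mu_c-\mu_1$ form a basis. The coordinates of one more difference in this basis, together with $1$, are almost surely rationally independent. Kronecker's theorem gives $\Lambda=\mathbb R^d$. By the proof of Theorem 1(b), zero leakage forces $G_T=\mathbb R^d$.

For part (c), we first show that small leakage makes the output law nearly independent of the input mean. The next lemma holds for any means for which $M$ is onto. Let $\mathcal A^*\subset\mathcal E$ be the dual lattice of $\mathcal A$.

**Lemma 2.** *For $H>0$, put $Q=H^{-2}I+M^\top M$ and $\Gamma=\mathcal N(0,I+H^2MM^\top)$. Suppose that*
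$$\delta=\sum_{u\in\mathcal A^*\setminus0}e^{-2\pi^2u^\top Q^{-1}u}\le\tfrac12 .$$
*Then, for every eraser $T$ and every $\theta$,*
$$\mathrm{TV}(TN_\theta,T\Gamma)\le2\delta+\tfrac12\varepsilon(T)\sqrt K\,\big(\|M^+\theta\|+H\sqrt{6n}\big).$$

*Proof.* Put $x_0=-M^+\theta$. Draw $x\in\mathcal A$ with probability proportional to $e^{-\|x-x_0\|^2/(2H^2)}$. With independent $\xi\sim N_0$, set
$$Y=\theta+Mx+\xi=M(x-x_0)+\xi .$$
Completing the square shows that the density of $Y$ at $y$ is proportional to the density of $\Gamma$ times
$$\sum_{x\in\mathcal A}e^{-(x-x_y)^\top Q(x-x_y)/2},\qquad x_y=x_0+Q^{-1}M^\top y .$$
By Poisson summation, this sum is a constant times a factor in $[1-\delta,1+\delta]$. So the law of $Y$ is within $\delta/(1-\delta)\le2\delta$ of $\Gamma$.

Moving one mean difference at a time gives $\mathrm{TV}(TN_\theta,TN_{\theta+Mx})\le\varepsilon(T)\|x\|_1/2$. It remains to bound $\mathbb E\|x\|_1$.

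Since $Q^{-1}\preceq H^2I$, the same $\delta$ controls the Poisson sums for spherical Gaussians of widths $H$ and $\sqrt2H$. Thus
$$\mathbb E\,e^{\|x-x_0\|^2/(4H^2)}\le2^{n/2}\,\frac{1+\delta}{1-\delta}\le3\cdot2^{n/2}.$$
Jensen's inequality gives $\mathbb E\|x-x_0\|^2\le6nH^2$. Conclude with $\|x\|_1\le\sqrt K\|x\|$. ∎

**Choice of parameters.** Discard forget classes until $j\le\lceil d/\eta\rceil$. This cannot increase the leakage, and it multiplies $\tau$ by at most $1+\eta/2$. With the new values of $K,n,j,\tau$, we have $n=O(d)$ and $\varepsilon(T)\le d^{-(1+\eta/3)\tau}$.

Define $H$ by $H^j=d^{(1+\eta/6)d/2}$. Then
$$H\ge d^{c_0},\qquad\varepsilon(T)\,dH\le d^{-\eta/6}.\tag{4}$$

**The pseudoinverse is small.** We have $\|M^+\|_F^2=\sum_{i\le d}h_i^{-2}$, where $h_i$ is the distance from row $i$ of $M$ to the span of the other rows. Here $h_i^2/\beta\sim\chi^2_{j+1}$. The bound $\Pr[\chi^2_p\le t]\le(et/p)^{p/2}$, with $(ed/p)^p\le e^d$, gives
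$$\Pr[h_i^2\le\beta d/H^2]\le e^{d/2}H^{-j}.$$
Hence whp $\|M^+\|\le H/\sqrt\beta$.

**The dual sum is small.** Let $P$ be the projector onto $\ker M$. Whp $\|M\|^2=O(d)$, and then
$$Q^{-1}\succeq\tfrac12H^2P+(c_0/d)I .$$
The kernel is a uniformly random $j$-dimensional subspace of $\mathcal E$. We may realize it as the row space of a $j\times n$ standard Gaussian matrix $X$. Whp $\|X\|^2\le9n$, so $\|Pu\|^2\ge\|Xu\|^2/(9n)$ for all $u$. Therefore whp $\delta\le\delta'$, where
$$\delta'=\sum_{u\in\mathcal A^*\setminus0}e^{-H^2\|Xu\|^2/n-c_0\|u\|^2/d}.$$

The lattice $\mathcal A^*$ is the orthogonal projection of $\mathbb Z^K$ onto $\mathcal E$. For each $u$, choose a preimage $a\in\mathbb Z^K$ whose coordinates have $0$ as a median. A mean lies within one standard deviation of a median, so $\|a\|^2\le2\|u\|^2$. Taking the Gaussian expectation,
$$\mathbb E\delta'\le\sum_{a\in\mathbb Z^K\setminus0}\big(1+H^2\|a\|^2/K\big)^{-j/2}e^{-c_0\|a\|^2/K}.$$
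We split this sum into three ranges.

- Suppose $t=\|a\|^2\le K/H$. By (2), there are at most $(3K)^t$ such points for each integer $t$. Concavity gives $\log(1+H^2t/K)\ge(tH/K)\log(1+H)$, so each term is at most $e^{-c_0tH\log d}$. The total tends to zero because $H\to\infty$.
- Suppose $K/H<\|a\|^2\le K$. There are at most $11^K$ points, each contributing at most $H^{-j/2}\le d^{-d/4}$.
- Suppose $s\sqrt K<\|a\|\le2s\sqrt K$ for some $s\in\{1,2,4,\dots\}$. There are at most $(22s)^K$ points, each contributing at most $(Hs)^{-j}e^{-c_0s^2}$. Since $K-j=d+1$, the total is at most
$$22^KH^{-j}\sum_ss^{d+1}e^{-c_0s^2}\le e^{O(d)}H^{-j}d^{d/2}=e^{O(d)}d^{-\eta d/12}.$$

Thus $\delta\to0$ in probability. Combine this with Lemma 2, (4) and the bound on $M^+$. There is $\gamma=o(1)$ such that whp
$$\mathrm{TV}(TN_\theta,T\Gamma)\le\gamma\quad\text{whenever }\Delta(\theta)\le1,\tag{5}$$
simultaneously for all erasers with the assumed leakage. In particular, a probe identifies the retain class with probability at most $1/m+\gamma$.

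**From (5) to the retain cost.** Assume $\mathrm{RC}(T)<\infty$. Write $z=\nu_r+\xi$, let $y$ be the output, and let $\bar\nu$ be the average retain mean. Then $V=\|W\|_F^2+V_b$, where $V_b=\mathbb E\|W(\nu_r-\bar\nu)\|^2$.

Fix $r$ and a unit vector $v$, and put $h=\mathbb E[v^\top\xi\mid y,r]$. For $t\le1$, the likelihood ratio of $N_{\nu_r+tv}$ to $N_{\nu_r}$ is $1+tv^\top\xi+R$, where $\mathbb ER^2=e^{t^2}-1-t^2\le t^4$. Conditioning on $y$ and using (5),
$$t\,\mathbb E|h|-t^2\le2\,\mathrm{TV}(TN_{\nu_r+tv},TN_{\nu_r})\le4\gamma .$$
The choice $t=2\sqrt\gamma$ gives $\mathbb E|h|\le4\sqrt\gamma$. Since $\mathbb E|h|^3\le2$, Cauchy–Schwarz gives $\mathbb Eh^2\le\zeta^2:=3\gamma^{1/4}$.

Apply this to each row of $W$, and put $U=\mathbb E\|W(\nu_r-y)\|^2$. Then
$$\mathrm{RC}(T)\ge\|W\|_F^2+U-2\zeta\|W\|_F\sqrt U\ge(1-\zeta)\big(\|W\|_F^2+U\big).$$

Finally, the operator $f\mapsto\mathbb E[\,\mathbb E[f(r)\mid y]\mid r\,]$ on functions of the retain label is self-adjoint. By (5), it multiplies the oscillation $\max f-\min f$ by at most $2\gamma$. Its eigenvalues on mean-zero functions are therefore at most $2\gamma$.

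So $y$ explains at most a fraction $2\gamma$ of the variance of each coordinate of $W\nu_r$, and $U\ge(1-2\gamma)V_b$. Hence $\mathrm{RC}(T)\ge(1-\zeta)(1-2\gamma)V=(1-o(1))V$. ∎

### D Proof of Theorem 3

Here $\Lambda=A\mathbb Z^k+q\mathbb Z^d$.

**Existence.** Except with probability $e^{-\Omega(k)}$, the retain noise has norm at most $2k\sqrt d$. The nearest-representative eraser can then change the input only if
$$\|\lambda+\nu_{r'}-\nu_r\|\le4k\sqrt d\le7k^{3/2}$$
for some $r,r'$ and some nonzero $\lambda\in\Lambda$.

Write $\lambda\equiv As\pmod q$. If $s\equiv0$ and $r=r'$, the norm is at least $q$. Otherwise $As+\nu_{r'}-\nu_r$ is uniform modulo $q$. A union bound shows that a short vector exists with probability at most
$$4q^k(15k^{3/2}/q)^{3k}\le4(15^3k^{-3/2})^k,$$
which is negligible.

**Hardness.** Suppose a probe succeeds with probability at least $\frac12+k^{-p}$ for infinitely many $k$. Let $J=k^{p+7}$, with $p$ an integer. Given a challenge $(A,u)$, sample the retain means, a uniform label $r$, and $w$ uniform in $\{0,\dots,J-1\}^d$. Run the eraser on $\nu_r+u+qw$, and accept if the probe returns $r$.

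If $u$ is uniform, then $u+qw$ is uniform on $[0,qJ)^d$. Its translates by $\nu_1$ and $\nu_2$ are within total variation $d/J$. So the acceptance probability is at most $\frac12+d/J$.

Otherwise $u=As+e-qf$ for an integer vector $f$, and $\|f\|_\infty\le kq+1$ except with negligible probability. Replacing $w-f$ by $w$ costs at most $d(kq+1)/J$ in total variation. The input becomes $\nu_r+(As+qw)+e$.

The shift $As+qw$ is independent of $e$ and is a sum of at most $kq+dJ$ forget-mean differences. Removing it changes the output law by at most $(kq+dJ)\,\varepsilon(T)$, which is negligible on average. The acceptance probability is thus at least
$$\tfrac12+k^{-p}-O(k^5/J)-\mathrm{negl}(k).$$
The gap between the two cases is non-negligible, contradicting LWE. ∎
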